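# Minimax Rates in Horizon and Sample Size for Off-Policy Evaluation in Confounded POMDPs under Non-Parametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a policy can be evaluated from $n$ trajectories of length $T$ of a confounded partially observable Markov decision process (POMDP) with proxy variables. For kernel models, Miao, Qi and Zhang (2022) bounded the errors for the policy value and the $V$-bridge function by $T^{7/2}n^{-\alpha/(2\alpha+1)}$, up to logarithms and measures of ill-posedness. We add a sample-split refinement to their fitted-Q algorithm. Under their assumptions it improves both bounds by a factor of at least $T^2$. When the measures of ill-posedness are bounded, the errors become $T^{3/2}n^{-1/2}$ and $T(T/n)^{\alpha/(2\alpha+1)}$, up to logarithms. We also prove lower bounds. For a model class with a prescribed degree of ill-posedness, whether bounded, mild or severe, they determine both minimax rates up to a factor $\log(nT)$, with no relation imposed between $n$ and $T$.

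## 1 Introduction

Batch data in reinforcement learning are often produced by a decision maker who saw more than was recorded. The unrecorded state then confounds actions and outcomes, and off-policy evaluation (OPE) methods built for Markov decision processes (MDPs) are biased. Proxies of the hidden state can restore identification through bridge functions. Estimating these requires one non-parametric instrumental variable (NPIV) regression per decision time, and each regression inherits the errors of the previous ones.

Miao, Qi and Zhang (2022), henceforth MQZ, gave a finite-sample analysis of this recursion. Up to logarithms, their main theorem (Theorem 6.3 there) bounds the value error and the $L^2$ error of the first $V$-bridge by
$$\mathsf A\,T^{7/2}n^{-\alpha/(2\alpha+1)},\qquad \mathsf A=\texttt{ill}_{\max}\times\texttt{trans-ill},\quad \alpha=\min\{\alpha_{\mathcal H},\alpha_{\mathcal G},\alpha_{\mathcal F}\}.\tag{1}$$
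Here $\mathsf A$ collects their measures of ill-posedness. The three exponents describe the eigenvalue decay of the kernels for $Q$-bridges, $V$-bridges and test functions.

This paper makes three contributions. First, we give a polynomial-time modification of their estimator. Under the same assumptions, and with no larger logarithmic factors, its value error is at most
$$\mathsf A\,T^{3/2}\min\{\tau n^{-1/2},\ n^{-\alpha_{\mathcal F}/(2\alpha_{\mathcal F}+1)}\},$$
where $\tau$ is the largest one-step measure of ill-posedness. Its bridge error has the single extra term $\mathsf A\,T(T/n)^{\alpha_{\mathcal G}/(2\alpha_{\mathcal G}+1)}$.

Second, our general theorem needs less than MQZ assume. For the value, coverage of the one target policy replaces their condition on transition ill-posedness, and the bridge kernels need no eigenvalue decay.

Third, we prove lower bounds showing that the general theorem is sharp jointly in the horizon, the sample size and the degree of ill-posedness.

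The gain in $T$ has one main source. Bounding each regression separately adds up $T$ regularization biases. We run the algorithm in its adjoint form, where the *squares* of the biases add up. The same calculation leaves a negative term that absorbs the sampling noise.

## 2 Related Work

Proxy-based OPE was developed by Tennenholtz et al. (2020), Bennett and Kallus (2021), Shi et al. (2022) and MQZ. Lu et al. (2022) and Hong et al. (2023) use min-max bridge estimation for policy learning. The former assume that weight bridges exist. The latter combine latent concentrability with a measure of ill-posedness, as we do in (6) below. Wei et al. (2026) use bridges for MDPs with missing rewards and obtain $T^2$ times a non-parametric rate.

The sharpest horizon dependence we know of concerns narrower models. For tabular confounded POMDPs, Kuang et al. (2025) prove the upper bound $T^{3/2}/\sqrt n$, and $T/\sqrt n$ under a further condition on concentrability coefficients. For fully observed MDPs, Wang et al. (2024) show that fitted-Q evaluation with $K$ basis functions has error $T^{3/2}/\sqrt n+T^2K^{-\beta}+T^3K/n$ up to logarithms, where $\beta$ is an approximation exponent. They improve the leading term when the probability ratios are smooth. Our bounds allow both hidden states and infinite-dimensional bridges, and they have no remainder with a higher power of $T$.

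Chen and Reiss (2011) give minimax $L^2$ rates for a single NPIV regression. Ghassami et al. (2022) and Meza and Singh (2021) obtain root-$n$ inference for one and two stages under rate conditions on nuisance estimators. These works keep the number of stages fixed.

Several of our ingredients are borrowed.

- The min-max criterion is that of Dikkala et al. (2020). Splitting the sample against instrumental-variable bias goes back to Angrist and Krueger (1995).
- Our refinement is a preconditioned residual iteration, related to the iterative Hessian sketch (Pilanci and Wainwright, 2016). Its adjoint resembles the golfing scheme of Gross (2011).
- Duan et al. (2020) write fitted-Q evaluation as a weighted sum of rewards. Deshpande et al. (2018) use predictable weights to obtain martingales.
- Theorem 6.1 is a perturbed three-point inequality for proximal steps (Chen and Teboulle, 1993). Theorem 6.2 uses a self-bounding argument of the kind used for stochastic gradient descent (Harvey et al., 2019).

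## 3 Preliminaries and Notations

At time $t\le T$ there are an observed state $S_t$, a hidden state $U_t$, proxies $W_t,Z_t$, a discrete action $A_t$ and a reward $R_t\in[-1,1]$. Given the past and $(S_t,U_t)$, they are generated as follows.

- The pair $(Z_t,A_t)$ has an arbitrary law.
- Independently of this pair, $W_t$ is drawn from a law depending only on $(S_t,U_t)$.
- Then $R_t$ is drawn given $(W_t,S_t,U_t,A_t)$, and $(S_{t+1},U_{t+1})$ is drawn given $(S_t,U_t,A_t)$.

This includes the graph in Figure 1 of MQZ, and also the choice of the observed history as $Z_t$. We observe $n$ independent copies of $(O_t)_{t\le T}$, where $O_t=(S_t,W_t,Z_t,A_t,R_t)$. The target policy draws $A_t\sim\pi_t(\cdot\mid S_t)$, and its value is $\mathcal V(\pi)=\mathbb E^\pi\sum_tR_t$. Unmarked expectations and the norm $\|\cdot\|_2$ refer to the law of the data.

*Notations.* Put $X_t=(W_t,S_t,A_t)$ and $\bar Z_t=(Z_t,S_t,A_t)$, and let
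$$\mathrm{proj}_th=\mathbb E[h(X_t)\mid\bar Z_t],\qquad h^{\pi}(w,s)=\sum_a\pi_t(a\mid s)h(w,s,a).$$
Let $\mathcal H_t$ and $\mathcal F_t$ be separable reproducing kernel Hilbert spaces (RKHSs) of functions of $X_t$ and $\bar Z_t$. Their measurable feature maps $\phi_t,\chi_t$ have norm at most one. An unmarked norm is an RKHS or operator norm. We write $\psi_t=\sum_a\pi_t(a\mid S_t)\phi_t(W_t,S_t,a)$ and $\|h\|_Q^2=\langle h,Qh\rangle$.

Throughout, $n\ge3$, $\zeta\in(0,1/2]$ and $\iota=\log n\cdot\log(nT/\zeta)$. The letter $C$ denotes a sufficiently large constant. Neither it nor the constants in $\lesssim$ depend on $n$, $T$, $\zeta$ or a measure of ill-posedness.

## 4 Identification Results

We use the identification argument of MQZ in operator form.

**Assumption 1 (Closedness).** There are $r_t\in\mathcal H_t$ and bounded linear maps $B_t:\mathcal H_{t+1}\to\mathcal H_t$, $t<T$, such that under both policies
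$$\mathbb E[R_t-r_t(X_t)\mid S_t,U_t,A_t]=0,\qquad \mathbb E[h^\pi(W_{t+1},S_{t+1})-(B_th)(X_t)\mid S_t,U_t,A_t]=0$$
for all $h\in\mathcal H_{t+1}$.

Define the $Q$-bridges by $q_T=r_T$ and $q_t=r_t+B_tq_{t+1}$. The first $V$-bridge is $v_1=q_1^\pi$. Write $B_{1:t-1}=B_1\cdots B_{t-1}$, which is the identity for $t=1$. Iterated conditioning under $\pi$ gives
$$\mathbb E^\pi[h(X_t)\mid S_1,U_1]=\mathbb E[(B_{1:t-1}h)^\pi(W_1,S_1)\mid S_1,U_1].\tag{2}$$
Taking $h=r_t$ and summing over $t$ yields $\mathcal V(\pi)=\mathbb E\,v_1(W_1,S_1)$.

We measure the size of the bridges by
$$b_t=\prod_{t'<t}\max\{1,\|B_{t'}\|\},\qquad L=b_T+\sum_{t=1}^Tb_t\|r_t\|.$$
Thus $\|q_1\|\le L$. We have $L\lesssim T$ if $\|r_t\|=O(1)$ and $\|B_t\|\le1+O(1/T)$. Appendix A shows that the assumptions of MQZ also give $L\lesssim T$.

## 5 Estimation

Let $m=\lceil\log n\rceil+1$. Divide the trajectories into a pilot sample of size $\lfloor n/3\rfloor$ and two groups of $m$ folds. In each group, fold $k$ has size
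$$n_k=\lfloor (n/6)(2^{-k}+1/m)\rfloor.$$
One group is used at odd times and the other at even times. At time $t$, $\mathbb E_0$ averages over the pilot sample and $\mathbb E_k$ over fold $k$ of the group in use.

**Algorithm 1** (with parameters $\delta,\rho>0$). Set $\hat q_{T+1}=0$. For $t=T,\dots,1$:

1. Put $Y=R_t+\hat q_{t+1}^\pi(W_{t+1},S_{t+1})$ and $h^{(m+1)}=0$.
2. For $k=m,\dots,1$, compute
$$h^{(k)}=\arg\min_{h\in\mathcal H_t}\Big[\sup_{f\in\mathcal F_t}\big\{2\Psi_k(h,f)-\mathbb E_0f^2-\delta^2\|f\|^2\big\}+\delta^2\|h\|^2\Big],$$
where $\Psi_k(h,f)=\mathbb E_0[(h-h^{(k+1)})f]-\mathbb E_k[(Y-h^{(k+1)})f]$.
3. Set $\hat q_t=h^{(1)}$.

Output $\hat{\mathcal V}=\mathbb E_0\hat q_1^\pi$ and $\hat v_1=(\Pi\hat q_1)^\pi$. Here $\Pi$ projects onto the eigenvectors of $\hat\Lambda=\mathbb E_0[\psi_1\otimes\psi_1]$ with eigenvalue at least $\rho^2$.

Step 2 has a closed form. Suppressing $t$, define $C_k:\mathcal H_t\to\mathcal F_t$ by $\langle f,C_kh\rangle=\mathbb E_k[fh]$, and let
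$$\Sigma=\mathbb E_0[\chi\otimes\chi]+\delta^2I,\qquad Q=C_0^*\Sigma^{-1}C_0+\delta^2I,\qquad J=\Sigma^{-1}C_0Q^{-1}.$$
Solving the two quadratic problems gives
$$h^{(k)}=J^*\big\{\mathbb E_k[Y\chi]+(C_0-C_k)h^{(k+1)}\big\}.\tag{3}$$
All of these operations reduce to linear algebra with Gram matrices of order at most $n$. If a rule below prescribes $\delta>1$, we output zero instead, which has error at most $L$.

## 6 Theoretical Results

**1. Technical preliminaries.** For $\delta\in(0,1]$, $h\in\mathcal H_t$ and $f\in\mathcal F_t$, put
$$|h|_\delta^2=\|\mathrm{proj}_th\|_2^2+\delta^2\|h\|^2,\qquad |f|_\delta^2=\|f\|_2^2+\delta^2\|f\|^2.$$

**Definition 6.1 (Local ill-posedness and coverage).** Let $\tau(\delta)$, $\kappa(\delta)$ and $\bar\kappa(\delta)$ be the smallest numbers in $[1,\infty)$ such that, for all $t$ and $h\in\mathcal H_t$,
$$\|h\|_2\le\tau(\delta)|h|_\delta,\qquad|\mathbb E^\pi h(X_t)|\le\kappa(\delta)|h|_\delta,\qquad\|(B_{1:t-1}h)^\pi\|_2\le\bar\kappa(\delta)|h|_\delta.$$

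**Definition 6.2 (Effective dimension).** Let $\ell_t^{\mathcal H}(x)=\sup_hh(x)^2/|h|_\delta^2$ and $\ell_t^{\mathcal F}(\bar z)=\sup_ff(\bar z)^2/|f|_\delta^2$. Let $D(\delta)$ be the smallest $D\ge1$ such that, for all $t$ and $h\in\mathcal H_t$,
$$\ell_t^{\mathcal H}(X_t)\vee\ell_t^{\mathcal F}(\bar Z_t)\le D\ \text{ a.s.},\qquad\mathbb E[\ell_t^{\mathcal F}(\bar Z_t)h(X_t)^2]\le D|h|_\delta^2.$$

Both $\ell_t^{\mathcal H}$ and $\ell_t^{\mathcal F}$ are at most $\delta^{-2}$, and $\|h\|_\infty\le|h|_\delta/\delta$. Hence
$$D(\delta)\le\delta^{-2}\min\{\tau(\delta)^2,\ 1\vee\max_t\mathbb E\ell_t^{\mathcal F}\},\tag{4}$$
$$D(\delta)\le\max_t\max\{1,\ \|\ell_t^{\mathcal H}\|_\infty,\ \tau(\delta)^2\|\ell_t^{\mathcal F}\|_\infty\}.\tag{5}$$
By (2), $\kappa\le\bar\kappa$. Let $P_t^\pi$ and $P_t$ be the target and data laws of $(S_t,U_t,A_t)$. When the density exists, Cauchy–Schwarz gives
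$$\kappa(\delta)\le\tau(\delta)\max_t\|dP_t^\pi/dP_t\|_2.\tag{6}$$
Similarly, if there are weight bridges $g_t$ with $\mathbb E[g_t(\bar Z_t)h(X_t)]=\mathbb E^\pi h(X_t)$, then $\kappa(\delta)\le1\vee\max_t\|g_t\|_2$ for every $\delta$.

**2. Results.** We need one condition on the test functions.

**Assumption 2 (Test functions).** There are $c_{\mathcal F}\ge1$ and $\eta\ge0$ such that each $h\in\mathcal H_t$ has an $f\in\mathcal F_t$ with $\|f\|\le c_{\mathcal F}\|h\|$ and $\|f-\mathrm{proj}_th\|_2\le\eta\|h\|$.

In Theorems 6.1–6.3, Assumptions 1 and 2 hold, constants depend only on $c_{\mathcal F}$, and $\delta\in(0,1]$ satisfies
$$\delta\ge\eta,\qquad n\ge C\iota D(\delta),\qquad n\delta^2\ge C\log(1/\zeta).\tag{7}$$

*Error decomposition.* To analyze $\langle\hat\mu_1,\hat q_1\rangle$ for a given $\hat\mu_1\in\mathcal H_1$, we run (3) in the opposite direction. At time $t$, start from $\mu^{(0)}=\hat\mu_t$ and set
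$$f_k=J\mu^{(k-1)},\qquad\mu^{(k)}=(C_0-C_k)^*f_k,\qquad k=1,\dots,m.$$
Give trajectory $i$ in fold $k$ the weight $\omega_{t,i}=f_k(\bar Z_{t,i})/n_k$, and define
$$\nu_t=\sum_i\omega_{t,i}\phi_t(X_{t,i}),\qquad\hat\mu_{t+1}=\sum_i\omega_{t,i}\psi_{t+1,i}.$$

**Proposition 6.1 (Error decomposition).** For any $\mu_1\in\mathcal H_1$, put $\mu_t=B_{1:t-1}^*\mu_1$. Then
$$\langle\hat\mu_1,\hat q_1\rangle-\langle\mu_1,q_1\rangle=\sum_t\langle\nu_t-\mu_t,r_t\rangle+\sum_{t,i}\omega_{t,i}\{R_{t,i}-r_t(X_{t,i})\}.$$

We must therefore control $\nu_t-\mu_t$ and the size of the weights. One inequality does both.

**Theorem 6.1 (One-step error).** There is an event $\mathcal E$ of probability at least $1-\zeta/4$ on which the following holds for all $t$ and all $\hat\mu_t$. If $\mu\in\mathcal H_t$ satisfies $|\langle\mu,h\rangle|\le K|h|_\delta$ for all $h$, then
$$\|\nu_t-\mu\|^2+\frac19\|\nu_t-\hat\mu_t\|^2+\frac{n\delta^2}{300}\sum_i\omega_{t,i}^2\le\|\hat\mu_t-\mu\|^2+(33c_{\mathcal F}K\delta)^2.$$

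The incoming error has coefficient exactly one, so this inequality can be summed over time.

**Theorem 6.2 (Error propagation).** Let $\hat\mu_1,\mu_1$ be functions of the pilot sample. Suppose that, for a fixed $K>0$, $|\langle\mu_t,h\rangle|\le K|h|_\delta$ for all $t$ and $h\in\mathcal H_t$. Let $1\le u\le n\delta^2/(4\cdot10^5)$. On $\mathcal E$, outside an event of probability $3e^{-u}$,
$$|\langle\hat\mu_1,\hat q_1\rangle-\langle\mu_1,q_1\rangle|\lesssim L\big(\|\hat\mu_1-\mu_1\|+K\sqrt T\delta\big).$$

***Main result: error bounds for the value and the $V$-bridge.*** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Lambda=\mathbb E[\psi_1\otimes\psi_1]$, and let $N(\rho)=\#\{j:\lambda_j\ge\rho^2/3\}$.

**Theorem 6.3.** Each of the following holds with probability at least $1-\zeta$.

(a) The value estimate satisfies
$$|\hat{\mathcal V}-\mathcal V(\pi)|\lesssim L\sqrt T\,\delta\,\kappa(\delta).$$

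(b) If also $n\rho^2\ge C\log(n/\zeta)$ and $n\delta^2\ge CN(\rho)$, then
$$\|\hat v_1-v_1\|_2\lesssim L\{\rho+\sqrt T\,\delta\,\bar\kappa(\delta)\}.$$

For example, suppose that $L\lesssim T$, $\eta=0$, and both factors in (6) are bounded. By (4) we may take $\delta=C\sqrt{\iota/n}$. The value error is then $O(T^{3/2}\sqrt{\iota/n})$ for any bounded kernels.

Suppose in addition that the kernels have uniformly bounded eigenfunctions and eigenvalues $O(j^{-2\alpha})$ with $\alpha>1/2$. Then (5) gives $D(\delta)\lesssim\delta^{-1/\alpha}$. The error becomes $O(T^{3/2}\sqrt{\log(1/\zeta)/n})$ once $n^{1-1/(2\alpha)}\ge C\iota$.

The next corollary specializes Theorem 6.3 to the setting of (1). Appendix A recalls the hypotheses and notation of MQZ, on whose fixed constants ours may depend.

**Corollary 6.1.** (a) Assume the hypotheses of MQZ's Theorem 6.3, and put
$$\delta_*=\min\big\{\tau\sqrt{\iota/n},\ (\iota/n)^{\alpha_{\mathcal F}/(2\alpha_{\mathcal F}+1)}\big\}.$$
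With the tuning in Appendix A, each of the following holds with probability at least $1-\zeta$:
$$|\hat{\mathcal V}-\mathcal V(\pi)|\lesssim\mathsf A\,T^{3/2}\delta_*,\qquad\|\hat v_1-v_1\|_2\lesssim\mathsf A\big\{T(T/n)^{\alpha_{\mathcal G}/(2\alpha_{\mathcal G}+1)}+T^{3/2}\delta_*\big\}.$$

(b) In the mildly ill-posed setting of MQZ's Corollary 6.4, with exponent $b$, put $\theta=(\alpha_{\mathcal H}-\frac12)/(\alpha_{\mathcal H}-\frac12+2b)$. With the same probability, each error is $\lesssim\mathsf A_0T^{3/2}(\iota/n)^{\theta\alpha/(2\alpha+1)}$, where $\mathsf A_0$ is the prefactor in that corollary.

We have $\sqrt\iota\lesssim\log n\sqrt{\log(T/\zeta)}$, which is the logarithmic factor omitted from (1). So part (a) improves (1) by a factor of at least $T^2$. In part (b), the corresponding exponent of $T$ in MQZ exceeds $5/2$.

**3. Minimax rates.** Fix $\alpha>1/2$ and a nondecreasing function $\Omega$ on $(0,1]$ such that $\Omega(\delta)/\delta$ is nonincreasing and at least one. Fix a sufficiently large absolute constant $C_*$. Let $\mathfrak M_T(\Omega,\alpha)$ consist of all triples of a POMDP, a target policy and kernels that satisfy Assumptions 1 and 2 with $c_{\mathcal F}=1$, $\eta=0$, and
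$$L\le C_*T,\qquad\lambda_j\le(3/j)^{2\alpha},\qquad\delta\bar\kappa(\delta)\le C_*\Omega(\delta),\qquad D(\delta)\le C_*\delta^{-2}\quad(0<\delta\le1).$$
By (4) and (5), $D(\delta)\lesssim\delta^{-2}$ holds when $\tau(\delta)$ is bounded. It also holds when $\tau(\delta)\lesssim\delta^{\theta-1}$ and the test space is smooth enough that $\ell_t^{\mathcal F}\lesssim\delta^{-2\theta}$.

Estimators may use the target policy and the kernels. Let $\mathrm{Err}_{\rm value}$ and $\mathrm{Err}_{\rm bridge}$ be the infima of the value and $L^2$ bridge errors that an estimator can guarantee with probability $0.9$ throughout this class.

**Theorem 6.4.** Let $T\ge2$, and put $e_k=\min\{k^{-\alpha},\sqrt T\,\Omega(\sqrt{k/n})\}$ and $e_*=\max_{1\le k\le n}e_k$. With constants depending only on $\alpha$,
$$Te_1\lesssim\mathrm{Err}_{\rm value}\lesssim Te_1\log(nT),\qquad Te_*\lesssim\mathrm{Err}_{\rm bridge}\lesssim Te_*+Te_1\log(nT).$$

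The table lists three cases. Each entry is capped at $T$.

| Ill-posedness | $\Omega(\delta)$ | Value rate $Te_1$ | Bridge rate $Te_*$ |
|---|---|---|---|
| Bounded | $K\delta$ | $KT^{3/2}n^{-1/2}$ | $T(K^2T/n)^{\alpha/(2\alpha+1)}$ |
| Mild | $\delta^\theta$ | $T^{3/2}n^{-\theta/2}$ | $T(T/n^\theta)^{\alpha/(2\alpha+\theta)}$ |
| Severe | $(1+s^{-1}\log(1/\delta))^{-s}$ | $T^{3/2}(\log n)^{-s}$ | $T^{3/2}(\log n)^{-s}$ |

For $\theta=\alpha/(\alpha+b)$, the bridge rate in $n$ is $n^{-\alpha/(2\alpha+2b+1)}$, the classical rate for a single NPIV regression.

## 7 Discussion

Theorem 6.3 improves both conclusions of the main theorem of MQZ, and Theorem 6.4 shows that its rates are optimal up to a logarithm on $\mathfrak M_T(\Omega,\alpha)$. The upper bounds concern the refined estimator, and we make no claim about the unrefined one. The lower bounds are worst-case over kernels as well as POMDPs, and they concern our class rather than the literal hypotheses of MQZ.

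Like MQZ, we control the one-step norms $\|B_t\|$. Remark B.1 shows that bounding only their operator products gives a worse horizon dependence in ill-posed problems. We leave open data-driven tuning, and the optimal rate when $D(\delta)\lesssim\delta^{-2}$ fails. Theorem 6.3 still applies in that case, with a larger $\delta$.

## Appendix A: The Assumptions of MQZ and Proof of Corollary 6.1

*Closedness and test functions.* The kernels of MQZ are uniformly bounded, so a common rescaling normalizes them. Their Assumption 1(1) gives bridge equations conditional on $\bar Z_t$. Their completeness assumption turns these into the latent equations of our Assumption 1, as in the proof of their Theorem 4.1.

Their Assumption 1(5) imposes one approximation error $\eta_n$ on the whole linear space $\mathcal H_t$. By scaling, it gives Assumption 2 with $\eta=0$. If it is imposed only on the unit ball, replace $\delta_*$ by $\delta_*\vee\eta_n$.

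*Size.* Their Assumptions 1(2) and 1(4) give $\|r_T\|^2\le M_{\mathcal H}$ and
$$\|r_t+B_th\|\le\frac{T-t+1}{T-t}\|h\|\qquad(t<T,\ h\in\mathcal H_{t+1}).$$
Taking $h=0$ shows that this forces $r_t=0$ for $t<T$, a restriction our theorems do not make. It also gives $b_T\le T$. Hence $L\le T(1+\sqrt{M_{\mathcal H}})$.

*Coverage.* MQZ define
$$\tau_t=\sup_h\frac{\|h\|_2}{\|\mathrm{proj}_th\|_2},\qquad\bar\tau_1=\sup_g\frac{\|g\|_2}{\|\mathbb E[g\mid Z_1,S_1]\|_2},$$
where $g$ ranges over their $V$-bridge space. We put $\tau=\max_t\tau_t$. Their quantity $\texttt{trans-ill}$ bounds the products over $t'<t$ of
$$\sup_g\frac{\|\mathbb E^{\pi_{t'}}[g(W_{t'+1},S_{t'+1})\mid Z_{t'},S_{t'}]\|_2}{\|\mathbb E[g(W_{t'+1},S_{t'+1})\mid Z_{t'+1},S_{t'+1}]\|_2}.$$
These ratios are scale invariant, so restricting them to small balls does not change them.

Their proof uses $p_t=\|\pi_t/\pi_t^b\|_\infty$ as a constant with $\|h^\pi\|_2\le p_t\|h\|_2$, and we read it the same way. This inequality holds when the propensity $\pi_t^b$ conditions on $(W_t,S_t)$. The prefactors are
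$$\mathsf A=\bar\tau_1\cdot\texttt{trans-ill}\cdot\max_tp_t\tau_t,\qquad\mathsf A_0=\bar\tau_1\cdot\texttt{trans-ill}\cdot\max_tp_t.$$

For $h\in\mathcal H_t$, let $g_{t'}=(B_{t'}\cdots B_{t-1}h)^\pi$. Assumption 1 gives $\mathbb E[g_{t'}\mid Z_{t'},S_{t'}]=\mathbb E^{\pi_{t'}}[g_{t'+1}\mid Z_{t'},S_{t'}]$. Chaining the ratios, as in their Appendix C.2, yields
$$\|g_1\|_2\le\bar\tau_1\cdot\texttt{trans-ill}\cdot p_t\|h\|_2.$$
Therefore $\bar\kappa(\delta)\le\min\{\mathsf A,\ \mathsf A_0\tau(\delta)\}$.

*Spectra.* The eigenvalues of their test kernel are $O(j^{-2\alpha_{\mathcal F}})$ with $\alpha_{\mathcal F}>1/2$. So
$$\mathbb E\ell_t^{\mathcal F}\lesssim\sum_j(1+\delta^2j^{2\alpha_{\mathcal F}})^{-1}\lesssim\delta^{-1/\alpha_{\mathcal F}}.$$
By (4), every $\delta\in[C\delta_*,1]$ satisfies (7). By their Assumption 1(3), $h\mapsto h^\pi$ maps boundedly into an RKHS with eigenvalues $O(j^{-2\alpha_{\mathcal G}})$. Hence $N(\rho)\lesssim\rho^{-1/\alpha_{\mathcal G}}$.

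*Proof of (a).* For the value, take $\delta=C\delta_*$. For the bridge, put $\rho_0=(T/n)^{\alpha_{\mathcal G}/(2\alpha_{\mathcal G}+1)}$ and take
$$\rho=C(\rho_0\vee\delta_*),\qquad\delta=C(T^{-1/2}\rho_0\vee\delta_*).$$
Since $n\rho_0^2/T=\rho_0^{-1/\alpha_{\mathcal G}}$, Theorem 6.3 applies and gives the stated bounds.

*Proof of (b).* Under these hypotheses, Lemma C.1 of MQZ shows that $\|h\|\le1$ and $\|\mathrm{proj}_th\|_2\le\delta$ imply
$$\|h\|_2^2\lesssim\min_{j\ge1}\{\delta^2j^{2b}+j^{-(\alpha_{\mathcal H}-1/2)}\}\lesssim\delta^{2\theta}.$$
Thus $\tau(\delta)\lesssim\delta^{\theta-1}$. Apply Theorem 6.3 with $\delta=\rho=C(\iota/n)^{\alpha/(2\alpha+1)}$. ∎

## Appendix B: Technical Proofs

### B.1 Proof of Proposition 6.1

By (3),
$$\langle\mu^{(k-1)},h^{(k)}\rangle=\mathbb E_k[f_kY]+\langle\mu^{(k)},h^{(k+1)}\rangle.$$
Summing over $k$ gives
$$\langle\hat\mu_t,\hat q_t\rangle=\sum_i\omega_{t,i}R_{t,i}+\langle\hat\mu_{t+1},\hat q_{t+1}\rangle,$$
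where the last term is absent for $t=T$. Hence $\langle\hat\mu_1,\hat q_1\rangle=\sum_{t,i}\omega_{t,i}R_{t,i}$. Subtract $\langle\mu_1,q_1\rangle=\sum_t\langle\mu_t,r_t\rangle$ and use the definition of $\nu_t$. ∎

### B.2 Proof of Theorem 6.1

**Step 1: the event $\mathcal E$.** Put $c_1=11c_{\mathcal F}$ and $\gamma=1/(24c_1)$. Let $\mathcal E$ be the event that, for all $t$, $0\le k\le m$, $f\in\mathcal F_t$ and $h\in\mathcal H_t$,
$$|(\mathbb E_k-\mathbb E)[fh]|\le\gamma|f|_\delta|h|_\delta,\qquad|(\mathbb E_k-\mathbb E)f^2|\le\tfrac12|f|_\delta^2.\tag{8}$$

Let $\mathbf a$ and $\mathbf b$ represent evaluation at $\bar Z_t$ and $X_t$ in the Hilbert norms $|\cdot|_\delta$. Then $\|\mathbf a\|^2=\ell_t^{\mathcal F}$, $\|\mathbf b\|^2=\ell_t^{\mathcal H}$ and $\mathbb E[\mathbf a\otimes\mathbf a]\preceq I$. By Definition 6.2, Lemma C.1 applies with $D=D(\delta)$ to both $(\mathbf a,\mathbf b)$ and $(\mathbf a,\mathbf a)$.

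Condition (7) gives $D(\delta)\le n$ and
$$n_k\ge(n/12)(2^{-k}+1/m).$$
So every fold, and the pilot sample, has size at least a large multiple of $D(\delta)\log(nT/\zeta)$. A union bound gives $\Pr(\mathcal E)\ge1-\zeta/4$.

We work on $\mathcal E$ from now on. In particular, $\frac12|f|_\delta^2\le\|f\|_\Sigma^2\le\frac32|f|_\delta^2$.

**Step 2: comparison of norms.** We claim that
$$|h|_\delta\le c_1\|h\|_Q.\tag{9}$$
Let $h\ne0$, $a=\|\mathrm{proj}_th\|_2$ and $e=\delta\|h\|$, so that $e\le\|h\|_Q$. If $a<2c_{\mathcal F}e$, then $|h|_\delta\le3c_{\mathcal F}e$ and (9) follows.

Otherwise, take $f$ from Assumption 2. Since $\eta\le\delta$,
$$\mathbb E[fh]\ge a^2-ae\ge a^2/2,\qquad|f|_\delta\le a+e+c_{\mathcal F}e\le2a,\qquad|h|_\delta\le2a.$$
By (8) and Cauchy–Schwarz,
$$a^2/4\le\mathbb E_0[fh]\le\|f\|_\Sigma\|h\|_Q\le\tfrac52a\|h\|_Q.$$
Hence $|h|_\delta\le a+e\le11\|h\|_Q$.

**Step 3: geometric decay.** Write $\|\cdot\|_*=\|\cdot\|_{Q^{-1}}$ and $x=\|\hat\mu_t\|_*$. Since $J^*\Sigma J\preceq Q^{-1}$, we have $\|f_k\|_\Sigma\le\|\mu^{(k-1)}\|_*$. By (8) and (9),
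$$\|\mu^{(k)}\|_*=\sup_h\frac{(\mathbb E_0-\mathbb E_k)[f_kh]}{\|h\|_Q}\le2\gamma c_1|f_k|_\delta\le\frac18\|\mu^{(k-1)}\|_*.$$
So $\|\mu^{(k)}\|_*\le8^{-k}x$. Also $\mathbb E_kf_k^2\le3\|f_k\|_\Sigma^2$, and therefore
$$\sum_i\omega_{t,i}^2=\sum_k\frac{\mathbb E_kf_k^2}{n_k}\le\frac{36x^2}n\sum_{k\ge1}2^k64^{1-k}\le\frac{75x^2}n.\tag{10}$$

**Step 4: an approximate proximal step.** Since $C_0^*J=I-\delta^2Q^{-1}$,
$$C_k^*f_k=\mu^{(k-1)}-\mu^{(k)}-\delta^2Q^{-1}\mu^{(k-1)}.$$
Summing over $k$ gives
$$\nu_t=\hat\mu_t-\delta^2Q^{-1}g,\qquad g=\hat\mu_t+\sum_{k=1}^{m-1}\mu^{(k)}+\delta^{-2}Q\mu^{(m)}.$$
Cauchy–Schwarz gives $\langle h,C_0^*\Sigma^{-1}C_0h\rangle\le\mathbb E_0h^2\le\|h\|^2$, so $\|Q\|\le2$. Moreover $\delta^{-2}\le n$ and $8^m\ge8n$. It follows that
$$\|g-\hat\mu_t\|_*\le x/7+x/4\le x/2.$$

We have $\delta^4Q^{-2}\preceq\delta^2Q^{-1}$, and (9) gives $\|\mu\|_*\le c_1K$. Expanding the square,
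$$\begin{aligned}\|\nu_t-\mu\|^2-\|\hat\mu_t-\mu\|^2&\le\delta^2\{\|g\|_*^2-2\langle\hat\mu_t-\mu,g\rangle_*\}\\&=\delta^2\{\|g-\hat\mu_t\|_*^2-x^2+2\langle\mu,g\rangle_*\}\\&\le\delta^2\{-\tfrac34x^2+3c_1Kx\}\\&\le-\tfrac12\delta^2x^2+9c_1^2K^2\delta^2.\end{aligned}$$
Finally, $\|\nu_t-\hat\mu_t\|\le\delta\|g\|_*\le\frac32\delta x$. By this and (10), each of the two remaining terms on the left side of the theorem is at most $\delta^2x^2/4$. ∎

### B.3 Proof of Theorem 6.2

**Step 1: martingale structure.** Order the pairs $(t,i)$ that receive a weight by time, then by fold, then by index. Let $\mathscr F_{t,i}$ be generated by

- the pilot sample;
- $(O_{1,j},\dots,O_{t',j},W_{t'+1,j},S_{t'+1,j})$ for all earlier pairs $(t',j)$, omitting variables after time $T$;
- $\bar Z_{t,i}$.

These $\sigma$-fields increase. The weight $\omega_{t,i}$ is $\mathscr F_{t,i}$-measurable, because $f_k$ uses only the pilot sample, earlier times and earlier folds.

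An earlier pair $(t',i)$ from the same trajectory has $t'\le t-2$. So $\mathscr F_{t,i}$ reveals only a function of $(O_{1,i},\dots,O_{t-1,i},\bar Z_{t,i})$ about trajectory $i$. Given these variables and $U_{t,i}$, the law of $(W_t,R_t,S_{t+1},W_{t+1})$ depends only on $(S_t,U_t,A_t)$. By Assumption 1 and independence of the trajectories, both
$$R_{t,i}-r_t(X_{t,i})\qquad\text{and}\qquad\psi_{t+1,i}-B_t^*\phi_t(X_{t,i})$$
have conditional mean zero given $\mathscr F_{t,i}$. Both are measurable with respect to the next $\sigma$-field.

**Step 2: recursion.** Put $a=33c_{\mathcal F}K\delta$ and $\varkappa=n\delta^2/300$. Define
$$\Delta_t=\frac{\hat\mu_t-\mu_t}{b_t},\qquad d_t=\frac{\hat\mu_t-\nu_t}{b_t},\qquad s_t=\frac{\sum_i\omega_{t,i}^2}{b_t^2},\qquad\bar s_t=\sum_{t'\le t}s_{t'}.$$
Since $b_t\ge1$, Theorem 6.1 gives, on $\mathcal E$,
$$\|\Delta_t-d_t\|^2+\tfrac19\|d_t\|^2+\varkappa s_t\le\|\Delta_t\|^2+a^2.\tag{11}$$

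For $t<T$, the operator $\tilde B_t=(b_t/b_{t+1})B_t^*$ has norm at most one, and
$$\Delta_{t+1}=\tilde B_t(\Delta_t-d_t)+M_t,\qquad M_t=\sum_iz_{t,i},$$
where
$$z_{t,i}=\frac{\omega_{t,i}}{b_{t+1}}\{\psi_{t+1,i}-B_t^*\phi_t(X_{t,i})\},\qquad\|z_{t,i}\|\le c_{t,i}:=\frac{2|\omega_{t,i}|}{b_t}.$$
The vector $d_t$ is not predictable, so we bound its cross term pathwise by $2\|d_t\|\|M_t\|\le\frac19\|d_t\|^2+9\|M_t\|^2$. With
$$\Phi_t(M)=2\langle\tilde B_t\Delta_t,M\rangle+10\|M\|^2,$$
inequality (11) then gives
$$\|\Delta_{t+1}\|^2+\varkappa s_t\le\|\Delta_t\|^2+a^2+\Phi_t(M_t).\tag{12}$$

**Step 3: a truncated martingale.** Let $\mathsf R^2=2(\|\Delta_1\|^2+Ta^2)$, which is a function of the pilot sample. Let $M$ be the sum of the increments at time $t$ that precede $z_{t,i}$. Adding $z_{t,i}$ changes $\Phi_t$ by
$$2\langle y_{t,i},z_{t,i}\rangle+10\|z_{t,i}\|^2,\qquad y_{t,i}=\tilde B_t\Delta_t+10M.$$
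The vector $y_{t,i}$ is $\mathscr F_{t,i}$-measurable.

The martingale differences $2\langle y_{t,i},z_{t,i}\rangle\mathbf 1\{\|y_{t,i}\|\le6\mathsf R\}$ are bounded by $12\mathsf Rc_{t,i}$. Apply Lemma C.2 with $\vartheta=2u/\mathsf R^2$. Outside an event of probability $e^{-u}$, every partial sum is at most $144u\sum c_{t,i}^2+\mathsf R^2/2$, with the sum taken over the same pairs.

Now $\sum_ic_{t,i}^2=4s_t$ and $4(144u+10)\le\varkappa/2$. Thus, for a partial sum $M$ at time $t$, provided all indicators so far equal one,
$$\sum_{t'<t}\Phi_{t'}(M_{t'})+\Phi_t(M)\le\tfrac12\varkappa\bar s_t+\tfrac12\mathsf R^2.\tag{13}$$

**Step 4: every indicator equals one.** We use induction. Suppose all indicators before time $t$ equal one. Sum (12) over $t'<t$ and use (13) at the end of time $t-1$. This gives
$$\|\Delta_t\|^2+\tfrac12\varkappa\bar s_{t-1}\le\mathsf R^2-a^2,$$
which also holds for $t=1$. By (11),
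$$\|\Delta_t-d_t\|^2+\varkappa s_t+\tfrac12\varkappa\bar s_{t-1}\le\mathsf R^2.\tag{14}$$

Suppose also that the indicators equal one for the increments in a partial sum $M$ at time $t<T$. By the definition of $\Phi_t$ and then (12)–(14),
$$9\|M\|^2\le\|\Delta_t\|^2+\Phi_t(M)\le\mathsf R^2+\tfrac12\varkappa s_t\le\tfrac32\mathsf R^2.$$
Hence $\|M\|\le\mathsf R/2$ and $\|\tilde B_t\Delta_t+10M\|\le6\mathsf R$. The next indicator therefore equals one.

This proves (14) for every $t\le T$. In particular, $\|\nu_t-\mu_t\|\le b_t\mathsf R$ and $\bar s_T\le2\mathsf R^2/\varkappa\le\mathsf R^2/u$.

**Step 5: conclusion.** The first sum in Proposition 6.1 is at most $L\mathsf R$ in absolute value. The terms of the second sum are martingale differences bounded by $|\omega_{t,i}|(1+\|r_t\|)\le L|\omega_{t,i}|/b_t$. Apply Lemma C.2 to both signs with $\vartheta=u/(L\mathsf R)$. Outside a further event of probability $2e^{-u}$, this sum is at most
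$$\vartheta L^2\bar s_T/2+u/\vartheta\le\tfrac32L\mathsf R$$
in absolute value. Since $\mathsf R\lesssim\|\hat\mu_1-\mu_1\|+K\sqrt T\delta$, the theorem follows. ∎

### B.4 Proof of Theorem 6.3

**Part (a).** Take $\hat\mu_1=\mathbb E_0\psi_1$, $\mu_1=\mathbb E\psi_1$ and $u=\log(8/\zeta)$. By (2), Theorem 6.2 applies with $K=\kappa(\delta)$. We have $\mathbb E\|\hat\mu_1-\mu_1\|\lesssim n^{-1/2}$. The bounded differences inequality then gives $\|\hat\mu_1-\mu_1\|\lesssim\sqrt{u/n}\le\delta$ with probability at least $1-e^{-u}$. The total failure probability is at most $\zeta/4+4e^{-u}\le\zeta$.

**Part (b).** Note that $\|h^\pi\|_2=\|h\|_\Lambda$ on $\mathcal H_1$. Apply Lemma C.1 with $\mathbf a=\mathbf b=(\Lambda+\rho^2I)^{-1/2}\psi_1$ and $D=1\vee\rho^{-2}$. With probability at least $1-\zeta/4$,
$$\tfrac12(\Lambda+\rho^2I)\preceq\hat\Lambda+\rho^2I\preceq\tfrac32(\Lambda+\rho^2I).\tag{15}$$
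This event depends only on the pilot sample. On it, the min-max principle gives $\operatorname{rank}\Pi\le N(\rho)$. Also,
$$\|(I-\Pi)q_1\|_\Lambda\le2\rho L,\qquad\|\Pi(\hat q_1-q_1)\|_\Lambda\le2\|\Pi\hat\Lambda^{1/2}(\hat q_1-q_1)\|.$$

Choose a $1/2$-net of the unit sphere in the range of $\Pi$, with at most $5^{N(\rho)}$ points. The last norm is at most twice the maximum of $\langle\hat\Lambda^{1/2}e,\hat q_1-q_1\rangle$ over net points $e$. For each such $e$, set
$$\hat\mu_1=\hat\Lambda^{1/2}e,\qquad g=(\Lambda+\rho^2I)^{-1}\hat\mu_1,\qquad\mu_1=\Lambda g.$$
Off the event (15), set these vectors to zero. By (15),
$$\|g\|_\Lambda^2+\rho^2\|g\|^2=\langle\hat\mu_1,(\Lambda+\rho^2I)^{-1}\hat\mu_1\rangle\le3/2.$$
Consequently $\|\hat\mu_1-\mu_1\|=\rho^2\|g\|\le2\rho$, and
$$|\langle\mu_t,h\rangle|\le\|g\|_\Lambda\|B_{1:t-1}h\|_\Lambda\le2\bar\kappa(\delta)|h|_\delta.$$

Apply Theorem 6.2 with $u=N(\rho)\log5+\log(8/\zeta)$, and take a union bound over the net. Since $|\langle\hat\mu_1-\mu_1,q_1\rangle|\le2\rho L$, every net point satisfies
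$$|\langle\hat\Lambda^{1/2}e,\hat q_1-q_1\rangle|\lesssim L\{\rho+\sqrt T\delta\bar\kappa(\delta)\}.$$
The total failure probability is at most $\zeta/4+\zeta/4+3\zeta/8$. ∎

### B.5 Proof of Theorem 6.4

**Upper bounds.** If $e_1=1$, the zero estimator suffices. Assume therefore that $e_1=\sqrt T\Omega(n^{-1/2})<1$, and set $\zeta=0.1$. We use $\sqrt\iota\lesssim\log(nT)$ and $\Omega(c\delta)\le c\Omega(\delta)$ for $c\ge1$.

For the value, apply Theorem 6.3(a) with $\delta=C\sqrt{\iota/n}$.

For the bridge, let $k$ be the least integer with $k^{-\alpha}\le\sqrt T\Omega(\sqrt{k/n})$. Then $2\le k\le n$, and
$$k^{-\alpha}=e_k\le e_*,\qquad\sqrt T\Omega(\sqrt{k/n})\le\sqrt2\,e_{k-1}\le\sqrt2\,e_*.$$
Take $\rho=C(k^{-\alpha}+\sqrt{\iota/n})$, so that $N(\rho)\le k$. Take $\delta=C\sqrt{(k\vee\iota)/n}$ and apply Theorem 6.3(b).

If either choice has $\delta>1$, the claimed bound is $\gtrsim T$ because $\Omega(x)\ge x$. The zero estimator then suffices.

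**Lower bounds.** Fix $1\le k\le n$ and put
$$\delta_0=\sqrt{k/n},\qquad\varepsilon=\frac{e_k}{2T},\qquad p=\Big(\frac{\delta_0}{2\Omega(\delta_0)}\Big)^2\le\frac14,\qquad\lambda=1-\frac1T.$$
Then
$$\varepsilon T\le k^{-\alpha},\qquad\varepsilon\sqrt T\le\Omega(\delta_0),\qquad(n/k)Tp\varepsilon^2\le1/16.\tag{16}$$

**Step 1: models indexed by $\sigma\in\{\pm1\}^k$.** The observed state $S$ is uniform on $\{1,\dots,k\}$ and constant in time. The hidden state is $U_t=(G_t,\xi_t)$. Here $G_t\in\{\pm1\}$, $G_1$ is an independent uniform sign, and the $\xi_t$ are independent and uniform on $\{1,-p\}$.

Actions lie in $\{0,1\}$, and the target always takes action 1. The behavior policy takes action 1 with probability $p/5$ if $\xi_t=1$, and with probability $1/5$ otherwise. Thus
$$\mathbb EA_t\in[\tfrac1{10},\tfrac18],\quad\mathbb E[A_t\xi_t]=0,\quad\mathbb E[A_t\xi_t^2]\in[\tfrac p{10},\tfrac p8],\quad\bar\xi:=\mathbb E\xi_t\in[\tfrac38,\tfrac12].$$
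The transition is specified by
$$\mathbb E[G_{t+1}\mid S,U_t,A_t]=A_t(\lambda G_t+\sigma_S\varepsilon\xi_t),$$
which lies in $[-1,1]$. The target accumulates the small drift, while the behavior policy frequently resets $G_t$.

Let $W_t',W_t'',Z_t'$ be conditionally independent signs with means $G_t/10$, $\xi_t$ and $G_t/10$. Put $W_t=(W_t',W_t'')$, $Z_t=(Z_t',\xi_t)$ and $R_t=A_tW_t'$.

Under the behavior policy, induction gives $\mathbb E[G_t\mid S]=0$. Hence $S$, $G_t$ and $(\xi_t,A_t)$ are independent, with a joint law that does not depend on $\sigma$.

**Step 2: membership in the class.** Let $\beta_1=\varepsilon\sqrt{kT}$ and $\beta_2=\varepsilon T\sqrt k$. Both are at most one by (16). For $(x,y,z)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$, define
$$h=xAW'+\beta_1y_SAW''+\beta_2z_S,\qquad f=xAZ'+\beta_1y_SA\xi+\beta_2z_S.$$
These functions form $\mathcal H_t$ and $\mathcal F_t$, each with squared norm $3(x^2+|y|^2+|z|^2)$. The kernels are bounded by one and do not depend on $\sigma$.

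In coordinates, $r_t=(1,0,0)$ and
$$\mathrm{proj}_t(x,y,z)=\Big(\frac x{100},y,z\Big),\qquad B_t(x,y,z)=\Big(\lambda x,\ \frac{x\sigma}{10\sqrt{kT}},\ z+\frac{\bar\xi y}{\sqrt T}\Big).$$
So Assumptions 1 and 2 hold with $c_{\mathcal F}=1$ and $\eta=0$. Cauchy–Schwarz gives $\|B_t\|^2\le1+1/T$, whence $L\le5T$.

The three terms of $\mathrm{proj}_th$ are orthogonal, so
$$\|\mathrm{proj}_th\|_2^2\asymp x^2+p\varepsilon^2T|y|^2+\varepsilon^2T^2|z|^2.\tag{17}$$
After $1\le j<T$ applications of $B_t$, the coordinates satisfy
$$|x_j|\le|x|,\qquad|y_j|\le|x|/\sqrt T,\qquad|z_j|\le|z|+|y|/\sqrt T+|x|.$$
Hence $\|(B_{1:t-1}h)^\pi\|_2\lesssim|x|+\varepsilon\sqrt T|y|+\varepsilon T|z|$ for every $t$. With (16) and (17), this gives
$$\bar\kappa(\delta)\lesssim1+\frac{\varepsilon\sqrt T}{\sqrt p\,\varepsilon\sqrt T+\delta}\le1+\frac{\Omega(\delta_0)}{\delta_0/2+\delta}\lesssim\frac{\Omega(\delta)}\delta.$$
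The last step uses monotonicity of $\Omega$ when $\delta\ge\delta_0$, and of $\Omega(\delta)/\delta$ otherwise.

Next, $\|h^\pi\|_2^2\le3\{x^2+\varepsilon^2T^2(|y|^2+|z|^2)\}$. So $\lambda_1\le1$, $\lambda_j\le k^{-2\alpha}$ for $2\le j\le2k+1$, and the later eigenvalues vanish. Thus $\lambda_j\le(3/j)^{2\alpha}$.

To bound $D(\delta)$, write $h=h_1+h_2$ with $h_2=\beta_1y_SAW''$. By (17),
$$\mathbb E[\ell_t^{\mathcal F}h_1^2]\le\delta^{-2}\|h_1\|_2^2\lesssim\delta^{-2}|h|_\delta^2.$$
Also $\ell_t^{\mathcal F}(\bar z)\le1/\Pr(\bar Z_t=\bar z)$, and $\bar Z_t$ takes eight values for each value of $S$. Hence
$$\mathbb E[\ell_t^{\mathcal F}h_2^2]\le8|y|^2\lesssim\delta^{-2}|h|_\delta^2.$$
So $D(\delta)\lesssim\delta^{-2}$. All constants in this step are absolute, and every model belongs to $\mathfrak M_T(\Omega,\alpha)$.

**Step 3: separation.** By (2),
$$\mathbb E[v_1\mid S=s]=\sigma_s\Gamma,\qquad\Gamma=\frac{\varepsilon\bar\xi}{10}\sum_{t=2}^T\sum_{j=0}^{t-2}\lambda^j\gtrsim\varepsilon T^2\asymp Te_k.$$
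Here we used $\lambda^j\ge1/\mathrm e$ for $j<T$.

**Step 4: information.** Let $\sigma,\sigma'$ differ only at $s$, and condition on $S=s$. The triple $(\xi_t,A_t,W_t'')$ is independent of $(G_t,W_t',Z_t')$ and the past. Its law is the same in both models.

Let $g_t,g_t'$ be the conditional means of $G_t$ in the two models, evaluated at the same observations before time $t$. Observing one of the signs $W_t',Z_t'$, with value $o$, updates a mean $g$ to
$$\frac{g+o/10}{1+og/10}.$$
This map is $11/9$-Lipschitz on $[-1,1]$, and $(11/9)^2<3/2$. Therefore $g_1=g_1'$ and
$$|g_{t+1}-g_{t+1}'|\le A_t\big(\tfrac32|g_t-g_t'|+2\varepsilon|\xi_t|\big).$$
Squaring and taking expectations under $\sigma$ gives
$$\mathbb E(g_{t+1}-g_{t+1}')^2\le\tfrac9{16}\mathbb E(g_t-g_t')^2+p\varepsilon^2.$$
So $\mathbb E(g_t-g_t')^2\le3p\varepsilon^2$ for all $t$.

The predictive probability that $(W_t',Z_t')=(o,o')$ is
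$$\tfrac14\{1+oo'/100+g_t(o+o')/10\}\ge\tfrac15.$$
The $\chi^2$ divergence between the two predictive laws is therefore at most $(g_t-g_t')^2$, and so is their Kullback–Leibler divergence. By the chain rule and (16), the divergence between the two laws of the full sample is at most
$$3(n/k)Tp\varepsilon^2\le3/16.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

**Step 5: reduction to testing.** We use Assouad's argument (Tsybakov, 2009, Chapter 2). For each neighboring pair $\sigma,\sigma'$, the two error probabilities of any test sum to at least $1/2$. Averaging over $\sigma$ and coordinates, any estimator $\hat\sigma$ has an expected fraction of wrong coordinates of at least $1/4$ in some model. In that model the fraction is at least $1/8$ with probability at least $1/7>0.1$.

Given an estimator $\hat v$, let $\hat\sigma_s$ be the sign of its integral against the known law of $W_1$ given $S=s$. By Jensen's inequality, $\|\hat v-v_1\|_2^2$ is at least $\Gamma^2$ times the fraction of wrong coordinates. Hence $\mathrm{Err}_{\rm bridge}\gtrsim Te_k$ for every $k\le n$.

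For $k=1$ we have $\mathcal V(\pi)=\sigma_1\Gamma$. Taking the sign of a value estimate gives $\mathrm{Err}_{\rm value}\gtrsim Te_1$. ∎

**Remark B.1 (The role of the one-step norms).** In the same construction, take $k=1$, $\delta_0=(nT)^{-1/2}$, $\varepsilon=\frac12\min\{1/T,\Omega(\delta_0)\}$ and $\beta_1=\varepsilon$. Keep the formulas for $p$ and $\beta_2$. Then
$$B_t(x,y,z)=(\lambda x,\ \sigma x/10,\ z+\bar\xi y/T).$$
All products of at most $T$ such operators have bounded norm, so $\|q_t\|\lesssim T$. Step 2, with $\varepsilon$ in place of $\varepsilon\sqrt T$, verifies every condition of the class except $L\lesssim T$. Since $nTp\varepsilon^2\le1/16$, Steps 3–5 give the value lower bound $\min\{T,T^2\Omega((nT)^{-1/2})\}$. For $\Omega(\delta)=\delta^\theta$ with $\theta<1$ and large $n$, this is $T^{2-\theta/2}n^{-\theta/2}$, whose exponent of $T$ exceeds $3/2$.

## Appendix C: Auxiliary Lemmas

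**Lemma C.1.** Let $\mathbf a,\mathbf b$ be random elements of separable Hilbert spaces. Suppose that, for some $D\ge1$,
$$\|\mathbf a\|^2\vee\|\mathbf b\|^2\le D,\qquad\mathbb E[\|\mathbf b\|^2\mathbf a\otimes\mathbf a]\preceq DI,\qquad\mathbb E[\|\mathbf a\|^2\mathbf b\otimes\mathbf b]\preceq DI.$$
For $\gamma\in(0,1]$, the average of $N$ independent copies of $\mathbf a\otimes\mathbf b$ is within $\gamma$ of its mean in operator norm, except with probability $42D\exp\{-N\gamma^2/(4D)\}$.

*Proof.* We use Theorem 3.1 and Section 3.2 of Minsker (2017). They concern independent, centered, self-adjoint Hilbert–Schmidt operators $Y_i$ with $\|Y_i\|\le U$. With $V=\sum_i\mathbb EY_i^2$, and whenever $x^2\ge\|V\|+Ux/3$, they give
$$\Pr\Big(\Big\|\sum_iY_i\Big\|>x\Big)\le14\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+Ux/3}\Big).$$
Let $Y_i$ be the self-adjoint dilation of the $i$th centered summand, with an extra one-dimensional block equal to $\sqrt D$ times an independent random sign. Then we may take $U=2D$, and we have $\|V\|=ND$ and $\operatorname{tr}V\le3ND^2$. Take $x=N\gamma$. The condition on $x$ holds if $N\gamma^2\ge2D$. Otherwise the claimed probability bound exceeds one. ∎

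**Lemma C.2.** Let $x_j$ be martingale differences with $|x_j|\le c_j$, where $c_j$ is predictable. Let $\vartheta>0$ be measurable at time zero. With probability at least $1-e^{-u}$, for all $N$,
$$\sum_{j\le N}x_j\le\frac\vartheta2\sum_{j\le N}c_j^2+\frac u\vartheta.$$

*Proof.* By Hoeffding's lemma, $\exp\{\vartheta\sum_{j\le N}x_j-\frac12\vartheta^2\sum_{j\le N}c_j^2\}$ is a nonnegative supermartingale starting at one. By Ville's inequality, it ever exceeds $e^u$ with probability at most $e^{-u}$. ∎
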